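# Sparse Phase Retrieval from the $n$-Point DFT: Limitations of the Sum-of-Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programming (SDP) relaxations for recovering a sparse signal of length $n$ from the magnitudes of its $n$-point DFT, without zero padding. We prove lower bounds for every fixed even degree $D\ge4$ of the sum-of-squares hierarchy. Take a random nonnegative signal of expected sparsity $k$, where $n^{1-1/(D-2)}\,\mathrm{polylog}\,n\le k\le n/2$. With high probability, the degree-$D$ relaxation has a feasible point that fits the noiseless data exactly and is nearly uncorrelated with all shifts and flips of the signal. This holds even if the signal is known to be binary. Degree four is therefore subject to the square-root bottleneck, and no fixed degree reaches sparsity $n^{1-o(1)}$.

We also treat $m$ randomly sampled frequencies when $n$ is a power of two. There the degree-$D$ relaxation needs $m\ge k^{1+1/(D-3)}/\mathrm{polylog}\,n$. Thus degree four needs essentially $k^2$ measurements, and for $k=n^{\Omega(1)}$ no fixed degree succeeds with $O(k\log n)$.

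## I. Introduction

A diffraction experiment on a crystal records the magnitudes of the Fourier coefficients of a periodic signal and none of their phases. Every choice of phases fits the data, so the reconstruction depends entirely on prior knowledge. The usual prior is that the signal consists of a limited number of atoms [1], [2].

Lifting turns the quadratic measurement equations into linear equations in a matrix, and leads to SDP algorithms [3], [4]. Jaganathan, Oymak and Hassibi [5] pointed out that these algorithms stop working near sparsity $\sqrt n$. Their paper leaves two questions about this bottleneck. The first is how far beyond it convex methods can go when the whole power spectral density is known. The second concerns partial data. They show that $O(k^2\log n)$ random frequencies suffice for sparsity $k=o(\sqrt n)$, and suggest that a better relaxation of the rank constraint might need only $O(k\log n)$.

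The sum-of-squares (SoS) hierarchy [6], [7] is the systematic way of tightening such relaxations. It has one SDP for each degree $D$, of polynomial size when $D$ is fixed. In this work, we bound what it can achieve on random nonnegative signals measured with the $n$-point DFT. With the whole spectrum, degree $D$ has spurious solutions beyond sparsity $n^{1-1/(D-2)}$, up to logarithmic factors. With $m$ random frequencies and $n$ a power of two, the same holds beyond $m^{1-1/(D-2)}$. To our knowledge, these are the first SoS lower bounds for Fourier phase retrieval. The exponent equals $1/2$ only for $D=4$, and we do not prove that higher degrees stop at the square root.

The difficulty is that the measurement vectors are highly structured and the equations must hold exactly. We restrict each Fourier phase to four values, which turns the problem into one of making many nearly orthogonal linear forms two-valued. We then prove a deterministic theorem that produces spurious solutions to such systems.

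Section II defines the relaxations, and Section III reviews earlier work. Sections IV and V treat the full and the partial power spectral density. Section VI lists what remains open. The deterministic theorem is proved in the appendix.

## II. Problem Formulation

Let $\mathbf x\in\mathbb R^n$ be indexed by $\mathbb Z_n$, and let $\mathbf y=\mathbf F\mathbf x$, where $y_\omega=\sum_t x_te^{-2\pi i\omega t/n}$. A *random signal of sparsity $k$* has independent entries, each nonzero with probability $k/n$. The nonzero values follow a fixed distribution on $(0,1]$. This includes binary signals and the uniform amplitudes used in [5].

We observe $|y_\omega|$ for $\omega$ in a set $\Omega$. Using support indicators $s_t$, the recovery problem is

$$
\begin{aligned}
\text{find}\quad&\hat{\mathbf x},\ \mathbf s\\
\text{subject to}\quad&|(\mathbf F\hat{\mathbf x})_\omega|^2=|y_\omega|^2\qquad(\omega\in\Omega)\\
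&s_t^2=s_t,\quad s_t\hat x_t=\hat x_t,\quad \hat x_t\ge0\qquad(t\in\mathbb Z_n)\\
&\textstyle\sum_ts_t\le\|\mathbf x\|_0,\quad\sum_t\hat x_t=S_1,\quad\sum_t\hat x_t^2=S_2 .
\end{aligned}\tag{1}
$$

Here $S_1=|y_0|=\|\mathbf x\|_1$ and $S_2=\frac1n\sum_\omega|y_\omega|^2=\|\mathbf x\|_2^2$. These two numbers are supplied even if $\Omega\neq\mathbb Z_n$.

A *degree-$D$ pseudo-expectation* for a polynomial system is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ such that, whenever the degrees permit,

- $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$;
- $\tilde{\mathbb E}[gf]=0$ for every constraint $g=0$;
- $\tilde{\mathbb E}[gf^2]\ge0$ for every constraint $g\ge0$.

These functionals form the feasible set of the degree-$D$ SoS relaxation. The matrix of the usual lifting is $\mathbf X=\tilde{\mathbb E}\,\hat{\mathbf x}\hat{\mathbf x}^T$.

Any average over shifts and flips of $\mathbf x$ is feasible, and should count as a success. Let $\mathbf x^\circ$ denote $\mathbf x$ minus its mean, and define the *overlap*

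$$
\Theta(\hat{\mathbf x})=\sum_{\mathbf x'}\left(\frac{\langle\hat{\mathbf x},\mathbf x'^\circ\rangle}{\|\mathbf x^\circ\|^2}\right)^4,
$$

where $\mathbf x'$ runs over the $2n$ shifts and flips of $\mathbf x$. Every such average has $\tilde{\mathbb E}\Theta\ge1$. We say that the relaxation *fails* if it has a feasible point with $\tilde{\mathbb E}\Theta=o(1)$.

## III. Background

For the zero-padded transform, a two-stage algorithm recovers random signals of sparsity $O(n^{1/2-\epsilon})$ [8]. For the periodic problem, uniqueness and stability are studied in [2] and [9]. The evidence that it is computationally hard has been mainly empirical [1], [10].

More is known for Gaussian measurement vectors. Programs that combine the trace and $\ell_1$ norms need order $k^2$ measurements [11], [12]. With noise, a variant of the planted clique conjecture gives the same barrier for all efficient algorithms [13]. SoS lower bounds are known for the related sparse PCA problem [14], [15]. These arguments rely on independent matrix entries.

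The closest work to our method extends degree-two solutions on the hypercube to higher degree. Mohanty, Raghavendra and Xu [16] do so for degree four. Ghosh et al. [17] reach polynomial degree for random subspaces. Kunisky [18] gives deterministic incoherence conditions, which handle every fixed degree in a high-rank setting and degree six in a low-rank one. We borrow from [18] the idea of testing positivity on harmonic polynomials. Our system has a Gram matrix of about half rank and strongly biased variables, and we construct its solution differently, by a recursion on cumulants.

## IV. Limitations with the Full Power Spectral Density

**Theorem IV.1.** *For every even $D\ge4$ there is a constant $C$ with the following property. Let $\mathbf x$ be a random signal of sparsity $k$, let $\Omega=\mathbb Z_n$, and suppose*

$$
n^{1-\frac1{D-2}}\log^Cn\le k\le n/2 .
$$

*With probability $1-o(1)$, system (1) has a degree-$D$ pseudo-expectation with $\tilde{\mathbb E}\Theta\le n^{-1/2}$. For binary signals, it also satisfies $\hat{\mathbf x}=\mathbf s$.*

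### A. Two-valued linear forms

Our main tool contains no randomness. Let $\mathbf v_q\in\mathbb R^N$, $q\in Q$, be $M\ge N$ unit vectors. Put $R_{qu}=\langle\mathbf v_q,\mathbf v_u\rangle$ and $G_{qu}=R_{qu}^2$.

**Theorem IV.2.** *For every even $D\ge4$ there is a constant $C$ with the following property. Let $\Lambda\ge2$ and $h\ge1$, and let $\tau_q\in[-h,h]$. Assume that*

1. *$\sum_q\mathbf v_q\mathbf v_q^T\preceq\Lambda I$;*
2. *$|R_{qu}|\le\Lambda/\sqrt M$ for $q\ne u$;*
3. *every nonzero eigenvalue of $G$ is at least $1/\Lambda$;*
4. *$\sum_qc_q\tau_q\mathbf v_q=0$ for every $c\in\ker G$.*

*If $\Lambda^Ch^{D-2}\le\sqrt M$, then the system*

$$
\langle\mathbf v_q,\zeta\rangle^2=1+\tau_q\langle\mathbf v_q,\zeta\rangle\qquad(q\in Q)\tag{2}
$$

*in $\zeta\in\mathbb R^N$ has a degree-$D$ pseudo-expectation with*

$$
\tilde{\mathbb E}\langle\mathbf w,\zeta\rangle^4\le3\Lambda^2h^2\|\mathbf w\|^4\qquad(\mathbf w\in\mathbb R^N).\tag{3}
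$$

The proof is in the appendix. To see the connection with sparsity, take $0<p\le3/4$ and set

$$
\sigma=\sqrt{p(1-p)},\qquad\tau=(1-2p)/\sigma.\tag{4}
$$

Then $s=p+\sigma z$ satisfies $s^2-s=\sigma^2(z^2-1-\tau z)$, and $|\tau|\le p^{-1/2}$.

### B. Regular spectra

From the magnitudes $|\mathbf y|$, define

$$
\ell=\frac{S_1^2}{S_2},\qquad\alpha=\frac{S_2}{S_1},\qquad Y_0=0,\qquad Y_\omega=\frac{|y_\omega|^2}{S_2(1-\ell/n)}\quad(\omega\ne0).
$$

Thus $\ell\le\|\mathbf x\|_0$, $S_2(1-\ell/n)=\|\mathbf x^\circ\|^2$ and $\sum_\omega Y_\omega=n$. Also put

$$
\rho_d=\frac1n\sum_\omega Y_\omega e^{2\pi i\omega d/n},\qquad\gamma_\xi=\frac1n\sum_\omega Y_\omega Y_{\xi-\omega}.
$$

The sequence $\rho$ is the autocorrelation of $\mathbf x^\circ$, normalized so that $\rho_0=1$. Call the spectrum *$\Lambda$-regular* if

$$
Y_\omega\le\Lambda\ \text{ for all }\omega,\qquad|\rho_d|\le\Lambda/\sqrt n\ \text{ for }d\ne0,\qquad\gamma_\xi\ge1/\Lambda\ \text{ for all }\xi .
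$$

**Theorem IV.3.** *For every even $D\ge4$ there is a constant $C$ with the following property. Suppose that the spectrum of a real signal is $\Lambda$-regular, with $\Lambda\ge2$, and that $\Lambda^Cn^{1-1/(D-2)}\le\ell\le3n/4$. Then the system*

$$
s_t^2=s_t,\qquad\textstyle\sum_ts_t=\ell,\qquad\hat{\mathbf x}=\alpha\mathbf s,\qquad|\mathbf F\hat{\mathbf x}|^2=|\mathbf y|^2
$$

*has a degree-$D$ pseudo-expectation with $\tilde{\mathbb E}\Theta\le24\Lambda^4/\ell\le n^{-1/2}$.*

*Proof.* Let $f_1,\dots,f_{n-1}$ be the real orthonormal Fourier basis of the vectors of mean zero. It has a cosine and a sine for each $0<\omega<n/2$, and one vector for $\omega=n/2$ if $n$ is even. Write $Y_b$ for the value of $Y$ at the frequency of $f_b$.

Take $p=\ell/n$ and $h=p^{-1/2}$. We apply Theorem IV.2 to the following $M=2n-1$ vectors in $\mathbb R^{n-1}$:

- the *position vectors* $\mathbf v_t=(\sqrt{Y_b}\,f_b(t))_b$, with the value $\tau$ from (4);
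- the standard basis vectors $\mathbf e_b$, with $\tau_b=0$.

We have $\langle\mathbf v_t,\mathbf v_u\rangle=\rho_{t-u}$, $|\langle\mathbf v_t,\mathbf e_b\rangle|\le\sqrt{2\Lambda/n}$, and

$$
\sum_t\mathbf v_t\mathbf v_t^T=\sum_bY_b\mathbf e_b\mathbf e_b^T,\qquad\sum_t\mathbf v_t=0.\tag{5}
$$

So conditions 1 and 2 hold with $2\Lambda$ in place of $\Lambda$.

The position block of $G$ is circulant with eigenvalues $\gamma_\xi$, and the other diagonal block is the identity. The off-diagonal block has entries

$$
Y_bf_b(t)^2=\frac{Y_b}n\pm\frac{Y_b}n\cos\frac{4\pi\omega t}n,
$$

where the second term is absent for $\omega=n/2$. By orthogonality of characters, the second terms form a matrix of norm at most $\Lambda\sqrt{2/n}$.

Without those terms, $G$ acts on the plane spanned by $(\mathbf 1,0)$ and $(0,(Y_b))$ as

$$
\begin{pmatrix}\gamma_0&\sqrt{\gamma_0}\\\sqrt{\gamma_0}&1\end{pmatrix},
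$$

with eigenvalues $0$ and $1+\gamma_0$. Its other eigenvalues are $1$ and the $\gamma_\xi$ with $\xi\ne0$. Hence the second smallest eigenvalue of $G$ is at least $1/\Lambda-\Lambda\sqrt{2/n}\ge1/(2\Lambda)$. The first identity in (5) shows that $(\mathbf 1,-(Y_b))$ spans $\ker G$, which gives condition 3. The second identity then gives condition 4. The lower bound on $\ell$ gives the required bound on $h^{D-2}$.

Now substitute $s_t=p+\sigma\langle\mathbf v_t,\zeta\rangle$ and $\hat{\mathbf x}=\alpha\mathbf s$. The position equations become $s_t^2=s_t$, and $\sum_ts_t=\ell$ holds identically. In particular, $(\mathbf F\hat{\mathbf x})_0=S_1$. For $\omega\ne0$, the polynomial $|(\mathbf F\hat{\mathbf x})_\omega|^2$ equals $|y_\omega|^2$ times the average of $\zeta_b^2$ over the basis vectors of that frequency. The measurement equations therefore follow from $\zeta_b^2=1$.

Finally, $\alpha^2\sigma^2=\|\mathbf x^\circ\|^2/n$. Each of the $2n$ terms of $\Theta$ is thus $\langle\mathbf w,\zeta\rangle^4$ for some $\mathbf w$ with $\|\mathbf w\|^2\le\Lambda/n$. Now (3) gives the bound. ∎

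**Lemma IV.1.** *Let $\mathbf x$ be a random signal with $\log^2n\le k\le n/2$. With probability $1-o(1)$, we have $\ell\asymp k$, $\ell\le3n/4$, and, uniformly in $\omega$, $\xi$ and $d\neq0$,*

$$
Y_\omega=O(\log n),\qquad|\rho_d|=O\!\left(\frac{\log n}{\sqrt n}+\frac{\log n}k\right),\qquad\gamma_\xi\ge\frac1{2\log^2n}.
$$

*Proof.* The variables $e_t=x_t-\mathbb Ex_t$ are independent and bounded by one, with variance $\nu\asymp k/n$. Bernstein's inequality gives $S_1\asymp S_2\asymp k$, $\|\mathbf x\|_0\le3n/4$ and $\|\mathbf x^\circ\|^2=(1+o(1))n\nu$. It also gives $|(\mathbf F\mathbf e)_\omega|^2=O(k\log n)$ for all $\omega$.

For $d\ne0$, the sum $\sum_te_te_{t+d}$ splits into three sums of independent centered terms of variance $\nu^2$. It is therefore $O(\nu\sqrt{n\log n}+\log n)$ for all such $d$. Replacing $\mathbf e$ by $\mathbf x^\circ$ changes it by $O(\nu\log n)$. This bounds $\rho_d$.

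For $\omega\ne0$, the real part of $y_\omega$ has variance at least $n\nu/2$. The Berry–Esseen theorem gives $\mathbb P(Y_\omega<1/\log n)=o(1)$ uniformly. By Markov's inequality, with probability $1-o(1)$ at most $n/4$ frequencies have $Y_\omega<1/\log n$. At least half the terms of each sum defining $\gamma_\xi$ are then at least $1/\log^2n$. ∎

*Proof of Theorem IV.1.* Since $k\ge\sqrt n$, the lemma shows that the spectrum is $(\log^3n)$-regular. Apply Theorem IV.3. Its equations imply the equalities of (1), and $\ell\le\|\mathbf x\|_0$. Nonnegativity follows from $\tilde{\mathbb E}[\hat x_tf^2]=\alpha\tilde{\mathbb E}(s_tf)^2$. For binary signals, $\alpha=1$. ∎

**Remark (objective functions).** The entries $X_{tu}=\alpha^2\tilde{\mathbb E}(s_ts_u)^2$ are nonnegative. So $\operatorname{trace}\mathbf X=S_2$, and both $\mathbf X$ and its autocorrelation have $\ell_1$ norm $S_1^2$. The true signal has the same values, so minimizing these quantities cannot separate it from the spurious solution.

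**Remark (fixing the shift).** One might try to break the symmetry by imposing $s_0=1$. If $k$ satisfies the hypothesis for degree $D+2$, then $f\mapsto\tilde{\mathbb E}[s_0f]/p$ is a degree-$D$ pseudo-expectation with this extra constraint. Its overlap is at most $n^{-1/2}/p=o(1)$.

**Remark (infeasible data).** The construction does not depend on the existence of true solutions. Suppose that $\|\mathbf x\|_0<n/2$. Arbitrarily near the observed spectrum there is an open set of $2\Lambda$-regular spectra with $\ell<\|\mathbf x\|_0$. Spectra have $\lfloor n/2\rfloor+1$ free parameters, so almost none of these come from a signal with at most $\|\mathbf x\|_0$ nonzero entries. The relaxation is nevertheless feasible for all of them.

## V. Limitations with a Partial Power Spectral Density

We now turn to the compression question of [5]. The idea is to confine the spurious solution to about $m$ positions, so that $m$ takes over the role of $n$.

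**Theorem V.1.** *For every even $D\ge4$ there is a constant $C$ with the following property. Let $n$ be a power of two, and let $\mathbf x$ be a random signal of sparsity $k$. Observe each frequency independently with probability $m/n$, where $1\le m\le n$. If*

$$
m^{1-\frac1{D-2}}\log^Cn\le k\le n/2,
$$

*then, with probability $1-o(1)$, system (1) has a degree-$D$ pseudo-expectation with $\tilde{\mathbb E}\Theta=o(1)$. For binary signals, it also satisfies $\hat{\mathbf x}=\mathbf s$.*

*Proof.* More frequencies only add constraints, so we may replace $m$ by $\max(m,k)$. The hypothesis survives with $C/(D-2)$ in place of $C$. If $m>n/\log^{13}n$, Theorem IV.1 applies. Assume otherwise, fix $\mathbf x$ as in Lemma IV.1, and close $\Omega$ under negation.

**1) Choosing the positions.** Let $n'$ be the least power of two above $m\log^4n$, and let $H\subset\mathbb Z_n$ be the subgroup of order $n'$. Choose $\lceil\log^4n\rceil$ distinct cosets of $H$ over which every nontrivial character of $\mathbb Z_n/H$ has average $O(\log^{-3/2}n)$. Independent random cosets work, by Hoeffding's inequality. Let $T$ be their union.

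Put $\phi_\omega(t)=|T|^{-1/2}e^{2\pi i\omega t/n}$ for $t\in T$. Two distinct frequencies give orthogonal vectors if they differ modulo $n'$. Otherwise their inner product is $O(\log^{-3/2}n)$.

With probability $1-o(1)$, we have $|\Omega|=O(m)$, every residue class modulo $n'$ contains at most $\log n$ elements of $\Omega$, and the classes $0$ and $n'/2$ contain none. The Gram matrix of $(\phi_\omega)_{\omega\in\Omega}$ is then block diagonal, and within $o(1)$ of the identity in the row-sum norm. Its dual basis has the form

$$
\psi_\omega(t)=g_\omega(t)\phi_\omega(t),\qquad|g_\omega|\le2.
$$

The function $g_\omega$ is constant on cosets. It depends only on the differences between $\omega$ and the elements of $\Omega$ in its class.

**2) Defining the linear forms.** Set $p=\ell/|T|=O(\log^{-8}n)$ and $c=(1-\ell/n)/(1-p)$, and define

$$
\Sigma_1=\sum_{\omega\in\Omega}cY_\omega\psi_\omega\psi_\omega^*.
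$$

This real matrix has norm $O(\log n)$. Its diagonal is constant on cosets and is $O(\log^{-7}n)$.

Let $E$ be the set of residues, other than $0$ and $n'/2$, that $\Omega$ misses. For the $l$-th coset, let $P_l$ project onto the restrictions to that coset of the characters with residues in $E$. Its diagonal there is $|E|/n'=1-o(1)$. We can therefore choose $\beta_l=1+o(1)$ such that, with $\Sigma_2=\sum_l\beta_lP_l$, the matrix $\Sigma=\Sigma_1+\Sigma_2$ has unit diagonal. The ranges of $\Sigma_1$ and $\Sigma_2$ are orthogonal to each other and to the constants.

For each pair $\pm\omega\in\Omega$, introduce two real variables and put $\eta_{\pm\omega}=(\zeta'_\omega\pm i\zeta''_\omega)/\sqrt2$. With $|T|$ further variables $\zeta^{(0)}$, define

$$
\mathbf z=\sum_{\omega\in\Omega}\sqrt{cY_\omega}\,\eta_\omega\psi_\omega+\Sigma_2^{1/2}\zeta^{(0)}.
$$

Write $z_t=\langle\mathbf v_t,\zeta\rangle$. The vectors $\mathbf v_t$ have Gram matrix $\Sigma$, and we give them the value $\tau$ from (4). We adjoin the coordinate vectors of the variables $\zeta'_\omega,\zeta''_\omega$, with $\tau_q=0$. Thus $M=N=|T|+|\Omega|$.

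**3) Checking the conditions.** We take $\Lambda=\mathrm{polylog}\,n$. Condition 1 follows from $\|\Sigma\|=O(\log n)$. Inner products between the two kinds of vectors are $O(\sqrt{\log n/|T|})$. For $t\ne u$,

$$
|T|(\Sigma_1)_{tu}=c\sum_{\omega\in\Omega}Y_\omega\,g_\omega(t)\overline{g_\omega(u)}\,e^{2\pi i\omega(t-u)/n}.
$$

Extend this sum to every outcome of $\Omega$ by discarding the classes $0$ and $n'/2$ and any class with more than $\log n$ elements. Outside the two special classes, the mean of $1_{\omega\in\Omega}\,g_\omega(t)\overline{g_\omega(u)}$ is $O(m/n)$ and does not depend on $\omega$. The mean of the sum is therefore

$$
O(m|\rho_{t-u}|+\log n)=O(\sqrt m\log n),
$$

where we used $k\ge\sqrt m$. Distinct pairs of opposite classes contribute independently, each by $O(\log^2n)$. Hoeffding's inequality bounds all deviations by $O(\sqrt{n'}\log^3n)$ with probability $1-o(1)$.

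The off-diagonal entries of $n'P_l$ are character sums over $E$. They have mean $O(1)$ and, by the same argument, deviation $O(\sqrt{n'\log n})$. This proves condition 2.

The position block of $G-I$ is nonnegative, with row sums $(\Sigma^2)_{tt}-1=o(1)$. The off-diagonal block has row sums $(\Sigma_1)_{tt}$ and column sums $O(\log n)$. So $\|G-I\|=o(1)$, which gives conditions 3 and 4. Theorem IV.2 now applies with $h^2=|T|/\ell$.

**4) Reading off the solution.** Put $\mathbf s=p\mathbf 1+\sigma\mathbf z$ on $T$, put $\mathbf s=0$ elsewhere, and let $\hat{\mathbf x}=\alpha\mathbf s$. Then $\sum_ts_t=\ell$ and $|(\mathbf F\hat{\mathbf x})_\omega|^2=|y_\omega|^2|\eta_\omega|^2$ for $\omega\in\Omega$. So (1) holds as before.

For $\mathbf u=\mathbf x'^\circ/\|\mathbf x^\circ\|$, the corresponding term of $\tilde{\mathbb E}\Theta$ is at most a constant times

$$
\frac{p^2}{|T|^2}\langle\mathbf 1_T,\mathbf u\rangle^4+\frac1{|T|^2}\tilde{\mathbb E}\langle\mathbf z,\mathbf u_T\rangle^4 .
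$$

We have $\langle\mathbf 1_T,\mathbf u\rangle^2\le|T|$, and Parseval's identity gives $\sum_{\mathbf x'}\langle\mathbf 1_T,\mathbf u\rangle^2\le2|T|\max_\omega Y_\omega$. Also $\sum_{\mathbf x'}\|\mathbf u_T\|^4\le\sum_{\mathbf x'}\|\mathbf u_T\|^2=2|T|$. By (3),

$$
\tilde{\mathbb E}\Theta=O(p^2\log n)+\frac{\mathrm{polylog}\,n}{\ell}=o(1).\qquad∎
$$

## VI. Conclusion

For the periodic problem and the random signals considered here, degree four of the hierarchy cannot pass the square-root bottleneck by more than logarithmic factors. Every fixed degree stays a power of $n$ away from linear sparsity.

We expect the exponent $1/2$ to be correct for all fixed degrees, but our bound weakens as $D$ grows. The results concern the feasible set of a single relaxation, and do not cover iterations with changing weights such as Algorithm 1 of [5]. They also make no claim about the zero-padded transform or about designed measurement vectors.

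## Appendix

**Proof of Theorem IV.2.** We construct the cumulants of $\tilde{\mathbb E}$ one order at a time so that (2) holds exactly. We then show that, modulo (2), the cumulants of order three and higher contribute little to $\tilde{\mathbb E}f^2$.

Put $\mu=M^{-1/2}$. We write $A\lesssim B$, or $A=O^*(B)$, if $A\le\Lambda^{C'}B$ for some $C'$ depending only on $D$. By choosing $C$ last, we make each quantity below that is $O^*(\mu h^{D-2})$ as small as required.

Tensors carry the Euclidean norm, and their factors are called *legs*. A symmetric tensor $F$ is *harmonic* if $F(\mathbf v_q,\mathbf v_q,\cdot)=0$ for all $q$. Let $\mathcal H_a$ be the space of harmonic tensors with $a$ legs, so that $\mathcal H_0=\mathbb R$ and $\mathcal H_1=\mathbb R^N$.

Let $\iota_q:\mathcal H_a\to\mathcal H_{a-1}$ be contraction with $\mathbf v_q$, with $\iota_q=0$ on $\mathcal H_0$. These maps commute, and $\iota_q^2=0$. Condition 1 gives $\sum_q\|\iota_qF\|^2\le\Lambda\|F\|^2$. Hence, for operators $O_q$ of norm at most one,

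$$
\Big\|\sum_qc_qO_q\iota_q\Big\|\le\sqrt\Lambda\,\|c\|_2,\qquad\Big\|\sum_q\iota_q^*O_q\iota_q\Big\|\le\Lambda.\tag{6}
$$

By condition 2, each row of $G-I$ has norm $O^*(\mu)$. The pseudo-inverse satisfies $G^+-I=(G-I)g(G)$, where $g(z)=-1/z$ for $z\ne0$ and $g(0)=1$. By condition 3,

$$
\text{each row of }G^+-I\text{ has norm }O^*(\mu).\tag{7}
$$

The matrix $G$ is the Gram matrix of the tensors $\mathbf v_q\otimes\mathbf v_q$. The orthogonal projection onto their span $\mathcal U$ is

$$
\Pi=\sum_{q,u}G^+_{qu}(\mathbf v_q\otimes\mathbf v_q)(\mathbf v_u\otimes\mathbf v_u)^T.
$$

**1) Equations for the cumulants.** We look for symmetric tensors $\kappa_2=I,\kappa_3,\dots,\kappa_D$. Put $W_j(\lambda)=\kappa_j(\lambda,\dots,\lambda)/j!$ and $W=\sum_jW_j$. Define $\tilde{\mathbb E}$ by requiring $\tilde{\mathbb E}e^{\langle\lambda,\zeta\rangle}=e^{W(\lambda)}$ through degree $D$ in $\lambda$.

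Let $\partial_q$ be differentiation along $\mathbf v_q$, and let $L_q=\partial_q^2-\tau_q\partial_q-1$. The constraints (2) say that

$$
L_qe^W=\big(\partial_q^2W+(\partial_qW)^2-\tau_q\partial_qW-1\big)e^W
$$

vanishes through degree $D-2$. The constant term vanishes because $\|\mathbf v_q\|=1$. The remaining conditions are, for $3\le j\le D$ and all $q$,

$$
\partial_q^2W_j=T_q,\qquad T_q:=\tau_q\partial_qW_{j-1}-\sum_{\substack{a+b=j\\a,b\ge2}}\partial_qW_a\,\partial_qW_b.\tag{8}
$$

Suppose that these have been solved below order $j$. The right sides then satisfy two compatibility relations.

First, $\sum_qc_qT_q=0$ for $c\in\ker G$. This follows from $\sum_qc_q\mathbf v_q\mathbf v_q^T=0$ and condition 4.

Second, $\partial_u^2T_q=\partial_q^2T_u$. Indeed, if $W'=W_2+\dots+W_{j-1}$, then $L_qe^{W'}$ equals $-T_q$ plus terms of higher degree. So the part of $L_uL_qe^{W'}$ of degree $j-4$ is $-\partial_u^2T_q$, and $L_u$ commutes with $L_q$. For $j=3$, both sides are zero.

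**2) Solving the equations.** We use a standard commutator argument. Give polynomials the Fischer inner product, in which multiplication by $\lambda_i$ is adjoint to $\partial/\partial\lambda_i$. In each degree it is a multiple of the tensor inner product.

Choose an orthonormal basis $B_i=\sum_q\beta_{iq}\mathbf v_q\mathbf v_q^T$ of $\mathcal U$. By condition 3, the matrix $\beta$ can be taken to have norm at most $\sqrt\Lambda$. Put $A_i=\sum_q\beta_{iq}\partial_q^2$. By the first compatibility relation, (8) is equivalent to

$$
A_iW_j=S_i,\qquad S_i=\sum_q\beta_{iq}T_q.
$$

By the second, $(S_i)$ lies in the space $\mathcal C$ of families of forms of degree $j-2$ with $A_lS_i=A_iS_l$.

Direct differentiation gives $[A_i,A_l^*]=2\delta_{il}+4\lambda^TB_lB_i\nabla$. For any $(S_i)\in\mathcal C$, put $\hat S_q=\sum_i\beta_{iq}S_i$. Then

$$
\Big\|\sum_iA_i^*S_i\Big\|^2=\sum_{i,l}\|A_lS_i\|^2+2\sum_i\|S_i\|^2+4\sum_{q,u}R_{qu}\langle\partial_u\hat S_q,\partial_q\hat S_u\rangle.
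$$

In the last sum, the terms with $q=u$ are nonnegative. The others have total absolute value at most

$$
\Lambda\mu\sum_{q,u}\|\partial_u\hat S_q\|^2\lesssim\mu\sum_i\|S_i\|^2.
$$

The left side is therefore at least $\sum_i\|S_i\|^2$.

So the map $W_j\mapsto(A_iW_j)\in\mathcal C$ has an adjoint that is bounded below by one. It is onto, and its nonzero singular values are at least one. We let $W_j$ be the solution of least norm, so that $\kappa_j\perp\mathcal H_j$. The constraints now hold exactly.

Let $\Pi_{ab}$ denote $\Pi$ acting on legs $a$ and $b$, and put $\mathcal N=\sum_{a<b}\Pi_{ab}$. On symmetric tensors, $\sum_iA_i^*A_i=2\mathcal N$. Thus $\mathcal N\succeq\frac12I$ on the symmetric tensors orthogonal to $\mathcal H_j$. Induction in (8), starting from $\|\kappa_2\|\le\sqrt M$ and using condition 1, also gives the crude bound

$$
\|\kappa_j\|\lesssim h^{j-2}M^{j/4}.\tag{9}
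$$

**3) An approximate formula for the solution.** We claim that any two of the projections $\Pi_{ab}$ commute up to $O^*(\mu)$. Only pairs sharing one leg need an argument.

Put $V_q=\sum_uG^+_{qu}\mathbf v_u\otimes\mathbf v_u$. With superscripts indicating legs,

$$
\Pi_{12}\Pi_{13}=\sum_{q,u}R_{qu}\,\big(V_q^{(12)}\otimes\mathbf v_u^{(3)}\big)\big(V_u^{(13)}\otimes\mathbf v_q^{(2)}\big)^T.
$$

Both families of tensors have Gram matrices of norm at most $\Lambda^2$. So the terms with $q\ne u$ contribute $O^*(\mu)$ in operator norm.

By (7), $V_q=\mathbf v_q\otimes\mathbf v_q+\Delta_q$ with $\|\Delta_q\|\lesssim\mu$. By condition 1, the family $(\Delta_q\otimes\mathbf v_q)$ has a Gram matrix of norm $O^*(\mu^2)$. Hence $\Pi_{12}\Pi_{13}$ is within $O^*(\mu)$ of the self-adjoint operator $\sum_q\mathbf v_q^{\otimes3}(\mathbf v_q^{\otimes3})^T$. This proves the claim.

Let $J=\binom j2$ and $r(z)=\prod_{i=1}^J(1-z/i)$. If the $J$ projections commuted, $\mathcal Nr(\mathcal N)$ would vanish. Expanding it and reordering the factors in each product gives $\|\mathcal Nr(\mathcal N)\|\lesssim\mu$. By Step 2, $r(\mathcal N)$ therefore has norm $O^*(\mu)$ on the symmetric tensors orthogonal to $\mathcal H_j$.

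Write $1-r(z)^j=zP(z)$, where the polynomial $P$ depends only on $j$. By (9),

$$
\big\|\kappa_j-P(\mathcal N)\,\mathcal N\kappa_j\big\|\lesssim\mu^jh^{j-2}M^{j/4}\le\mu h^{j-2}.\tag{10}
$$

This is useful because $\mathcal N\kappa_j$ involves only the tensors $\kappa_j(\mathbf v_q,\mathbf v_q,\cdot)$, which (8) expresses through lower cumulants.

**4) The cumulants are small on harmonic tensors.** A *test* of a tensor declares each leg to be left, right, or *pinned* at an index $w\in Q$. Suppose that there are $a$ left legs and $b$ right legs. Contract them with $F\in\mathcal H_a$ and $F'\in\mathcal H_b$ respectively, and contract each leg pinned at $w$ with $\mathbf v_w$. The result is $\langle F,OF'\rangle$ for an operator $O:\mathcal H_b\to\mathcal H_a$.

Call $O$ *$K$-small at $w$* if

$$
O=O^0+\iota_w^*O^1+O^2\iota_w,\qquad\|O^0\|\le K\mu,\qquad\|O^1\|,\|O^2\|\le K.
$$

A tensor with at least two legs is *$K$-local* if, for every $w$, every test with a leg pinned at $w$ is $K$-small at $w$. There is one exception: if all legs are pinned at $w$, we require only $|O|\le K$. A family $(X_q)_{q\in Q}$ of tensors with at least one leg is $K$-local if the same holds when the subscript $q$ is counted as an extra leg pinned at $q$.

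Locality is unaffected by permuting legs, and the constants add under sums.

**Lemma A.1.** *If $(X_q)$ is a $K$-local family, then*

$$
Z=\sum_{q,u}G^+_{qu}\,\mathbf v_q\otimes\mathbf v_q\otimes X_u
$$

*is $O^*(K)$-local. Every test of $Z$ without pins has norm $O^*(K\mu)$.*

*Proof.* Fix a test of the legs of $X_q$, and let $O_q$ be the resulting operators. Each $O_q$ is $K$-small at $q$, except when all legs are pinned at $q$. At most one index is exceptional in this way. From (6) and $\mu\|c\|_1\le\|c\|_2$, we get

$$
\Big\|\sum_qc_qO_q\Big\|\lesssim K\|c\|_2.\tag{11}
$$

By (7) and (11), every test of $\sum_u(G^+-I)_{qu}X_u$ has norm $O^*(K\mu)$. The family $\sum_uG^+_{qu}X_u$ is therefore $O^*(K)$-local, and it suffices to treat $Z=\sum_q\mathbf v_q\otimes\mathbf v_q\otimes X_q$. Let $O$ be the operator of a test of $Z$. There are four cases, according to the roles of the first two legs.

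*Both are left, or both are right.* Then $O=0$ by harmonicity.

*One is left and one is right.* Then $O=\sum_q\iota_q^*O_q\iota_q$. Since $\iota_q^2=0$, only $O_q^0$ contributes for nonexceptional $q$. By (6), these terms sum to $O^*(K\mu)$. If there is an exceptional index $w$, it is the only pinned index, and its term $\iota_w^*O_w\iota_w$ is small at $w$. A test without pins has no exceptional index, so these two cases prove the last assertion of the lemma.

*One is pinned at $t$ and the other is right.* Then $O=\sum_qR_{tq}O_q\iota_q$. For nonexceptional $q$,

$$
O_q\iota_q=O_q^0\iota_q+\iota_q^*O_q^1\iota_q.
$$

Sum over $q\ne t$ and apply (6). The first terms give $O^*(K\mu)$ because $\sum_qR_{tq}^2\le\Lambda$. The second terms, and any exceptional term, give $O^*(K\mu)$ because $|R_{tq}|\le\Lambda\mu$. Thus

$$
O=O_t\iota_t+O^*(K\mu),
$$

which is small at $t$. If $w\ne t$ is another pinned index, then $O_t$ is small at $w$. So is $O_t\iota_t$, because $\iota_w$ and $\iota_t$ commute. A left leg is handled by taking adjoints.

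*They are pinned at $t$ and $t'$.* Then $O=\sum_qR_{tq}R_{t'q}O_q$. If we omit the term $q=t=t'$ when it occurs, the coefficient vector has norm $O^*(\mu)$. By (11),

$$
O=\delta_{tt'}O_t+O^*(K\mu),
$$

and the required property follows from that of $O_t$. ∎

We now prove by induction that $\kappa_j$ is $O^*(h^{j-2})$-local and that

$$
\text{for }j\ge3,\text{ every test of }\kappa_j\text{ without pins has norm }O^*(\mu h^{j-2}).\tag{12}
$$

The tensor $\kappa_2=I$ is $\Lambda$-local, since its tests with pins are $R_{tw}$, $\iota_w$ and $\iota_w^*$.

Let $j\ge3$. By (8), the family $\kappa_j(\mathbf v_q,\mathbf v_q,\cdot)$ is a bounded linear combination, with permuted legs, of the families

$$
\tau_q\kappa_{j-1}(\mathbf v_q,\cdot)\qquad\text{and}\qquad\kappa_a(\mathbf v_q,\cdot)\otimes\kappa_b(\mathbf v_q,\cdot)\quad(a+b=j).
$$

The first is $O^*(h^{j-2})$-local by induction.

For the second, note that $\mathcal H_{a'+a''}\subset\mathcal H_{a'}\otimes\mathcal H_{a''}$. On this subspace, contracting a leg of either factor with $\mathbf v_w$ agrees with $\iota_w$. A test of the product is thus the compression of $O'\otimes O''$, where $O'$ and $O''$ are tests of $\kappa_a$ and $\kappa_b$. Each has a pin at $q$, so their norms are $O^*(h^{a-2})$ and $O^*(h^{b-2})$. The product is then small at any index at which one factor is small. If some leg is not pinned at $q$, the factor containing it is small at $q$. If a leg is pinned at $w\ne q$, the factor containing it is small at $w$. So this family is also $O^*(h^{j-2})$-local.

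Lemma A.1 now shows that $\mathcal N\kappa_j$ is $O^*(h^{j-2})$-local and satisfies the bound in (12). Moreover, whenever a tensor $X$ with $j$ legs is $K$-local, so is the family $X(\mathbf v_q,\mathbf v_q,\cdot)$. The lemma therefore applies again to each further application of $\mathcal N$, and both properties pass to $P(\mathcal N)\mathcal N\kappa_j$. The norm of a test is at most the Euclidean norm of the tensor, so (10) transfers them to $\kappa_j$. This completes the induction.

**5) Positivity.** For a symmetric tensor $F$ with $a$ legs, define its Wick polynomial by

$$
{:}F{:}\;=\;\Big\langle F,\ \nabla_\lambda^{\otimes a}\,e^{\langle\lambda,\zeta\rangle-W(\lambda)}\big|_{\lambda=0}\Big\rangle .
$$

It equals $F(\zeta,\dots,\zeta)$ plus terms of lower degree.

The orthogonal complement of $\mathcal H_a$ corresponds to the forms $\sum_q\langle\mathbf v_q,\zeta\rangle^2g_q(\zeta)$, whose degree can be lowered using (2). So every $f$ of degree at most $D/2$ can be written as

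$$
f=\sum_{a\le D/2}{:}F_a{:}\;+\;g,\qquad F_a\in\mathcal H_a,
$$

where $g$ is a sum of multiples of the constraints, each of degree at most $D/2$. By Step 2, $g$ does not affect $\tilde{\mathbb E}f^2$.

The generating function of the numbers $\tilde{\mathbb E}[{:}F{:}\,{:}F'{:}]$ is

$$
\exp\big(W(\lambda+\lambda')-W(\lambda)-W(\lambda')\big).
$$

Hence $\tilde{\mathbb E}[{:}F_a{:}\,{:}F_b{:}]$ is a sum over the partitions of the $a+b$ legs in which every block meets both tensors. Each block is contracted with the cumulant of its size.

Partitions into pairs contribute $\delta_{ab}\,a!\,\|F_a\|^2$. Any other partition gives a tensor product of tests without pins, at least one of which has three or more legs. By (12), it contributes $O^*(\mu h^{D-2})\|F_a\|\|F_b\|$. The number of partitions depends only on $D$. For $C$ large enough, we conclude that

$$
\frac12\sum_aa!\,\|F_a\|^2\;\le\;\tilde{\mathbb E}f^2\;\le\;\frac32\sum_aa!\,\|F_a\|^2.\tag{13}
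$$

In particular, $\tilde{\mathbb E}$ is a pseudo-expectation.

It remains to prove (3). Write $\mathbf w\otimes\mathbf w=F+\sum_qc_q\mathbf v_q\otimes\mathbf v_q$, with $F\in\mathcal H_2$, $\|F\|\le\|\mathbf w\|^2$ and $\|c\|_2\le\sqrt\Lambda\|\mathbf w\|^2$. Modulo (2),

$$
\langle\mathbf w,\zeta\rangle^2=\|\mathbf w\|^2+\Big\langle\sum_qc_q\tau_q\mathbf v_q,\zeta\Big\rangle+{:}F{:}\,.
$$

The vector in the middle term has norm at most $\Lambda h\|\mathbf w\|^2$. The upper bound in (13) now gives (3). ∎
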